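\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{setup}[theorem]{Setup}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\inv}{^{-1}}
\DeclareMathOperator{\supp}{supp}

\title{Linearizing the Lie Group Learning Rule\\ without Representation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational learning on an exponential family can be carried out with the Bayesian learning rule or, if a Lie group acts transitively on the family, with its Lie group counterpart. K{\i}ral, M\"ollenhoff, Tojo, Khan and Bannai proved that the first rule is the linearization of the second, using a classification of invariant exponential families by group representations. We give a short proof that needs only calculus and Sard's theorem. The main observation is that $d$ natural parameters can be recovered smoothly from the expectations of $d+1$ bump functions. The argument requires neither a homogeneous parameter space nor a relatively invariant measure. When these are present, the harmonic structure from which the original proof starts follows as a consequence.
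\end{abstract}

\section{Introduction}

Variational learning fits a distribution over the parameters of a model. For an exponential family of candidates, the Bayesian learning rule (BLR) of \citet{KhRu23} does this by natural gradient descent \citep{Am98} on the natural parameters. If the candidates form an orbit of a Lie group, the Lie group rule (LG-BLR) of \citet{KiKh23} updates a group element instead, and so never leaves the family.

Recently, \citet[Sec.~5.3]{Ki26} showed that whenever both rules apply, linearizing LG-BLR in the step size gives BLR. Their proof rests on a classification theorem of \citet{ToYo25}. It places the family inside a \emph{harmonic} exponential family \citep{CoWe15,ToYo21}, which is built from a group representation, a cocycle and a relatively invariant measure. The update is then written as a matrix exponential in the dual representation, and the series is truncated.

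Two other lines of work come close to the result. First, natural gradient steps are known to be independent of the parametrization to first order \citep{Ma20}, and \citet[Theorem~1]{OoMuAy22} treat redundant parametrizations. These results assume that the parametrization is smooth and that its differential is onto, which is what has to be proved here. Second, a group that preserves an exponential family acts affinely on its natural parameters; see \citet{BN82} and, for a recent account, \citet[Theorem~3.2]{DoFlGe26}. To get smoothness along this route, one constructs the affine representation, proves that it is continuous, and invokes the smoothness of continuous homomorphisms of Lie groups.

In this work we obtain smoothness directly. The expectation of a bump function under a pushforward is smooth in the group element, since the group element can be moved onto the bump function. Finitely many such expectations serve as coordinates on the family (Lemma~\ref{lem:smooth}). This lemma is our contribution, and it replaces all of the representation theory. The two remaining steps are standard: Sard's theorem shows that the differential is onto, and one matrix is cancelled from the equation for the update direction. The result is Theorem~\ref{thm:main}. The original theorem also records that the family is harmonic. The linearization no longer depends on this, and we deduce it from the same lemmas in Appendix~\ref{app:harmonic}, so that no part of the theorem rests on the classification.

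\section{Background on the Two Learning Rules}

We recall the setting of \citet{Ki26}. As usual, manifolds and Lie groups are second countable, and smooth means $C^\infty$.

\subsection{Open Exponential Families}

Let $\Theta$ be the manifold of model parameters. As in \citet[App.~C.1]{Ki26}, an exponential family $\Qcal=\{q_\lambda:\lambda\in\Omega\}$ is realized by a Radon measure $\rho$ on $\Theta$ and a continuous statistic $T:\Theta\to\R^d$, through
\[
\dd q_\lambda=e^{-\lambda^\top T-A(\lambda)}\,\dd\rho,
\qquad
A(\lambda)=\log\int_\Theta e^{-\lambda^\top T}\,\dd\rho<\infty .
\]
The functions $1,T_1,\dots,T_d$ are taken to be linearly independent modulo $\rho$-null sets, so $q_\lambda$ determines $\lambda$. The family is \emph{open} if $\Omega$ is open in $\R^d$. We fix any realization with these properties.

\subsection{The Bayesian Learning Rule}\label{sec:blr}

Given a loss $\ell$, a temperature $\tau>0$ and a Radon measure $\nu$ with respect to which the candidates have densities, the objective is
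\[
\Ecal(\lambda)=\EE_{q_\lambda}[\ell]+\tau\,\EE_{q_\lambda}\Big[\log\frac{\dd q_\lambda}{\dd\nu}\Big].
\]
The learning problem presupposes that both expectations are finite on $\Omega$. With the Fisher matrix $F_\lambda=\operatorname{Cov}_{q_\lambda}(T)$ and a step size $\alpha>0$, the BLR update is
\begin{equation}\label{eq:blr}
\lambda^{\mathrm{updated}}=\lambda-\alpha F_\lambda\inv\nabla\Ecal(\lambda).
\end{equation}

This is well defined for the usual reasons. If $u$ is integrable under every $q_\lambda$, then $\int ue^{-\lambda^\top T}\dd\rho$ is smooth on $\Omega$: near $\lambda$, each derivative of the integrand is dominated by a multiple of $|u|\sum_{\sigma\in\{\pm1\}^d}e^{-(\lambda+\delta\sigma)^\top T}$ for a small $\delta>0$. Hence $T$ has all moments, $A$ is smooth, and so is
\[
\Ecal(\lambda)=\EE_{q_\lambda}\Big[\ell+\tau\log\frac{\dd\rho}{\dd\nu}\Big]+\tau\lambda^\top\nabla A(\lambda)-\tau A(\lambda).
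\]
The matrix $F_\lambda$ is positive definite by the linear independence of $1,T_1,\dots,T_d$.

\subsection{The Lie Group Rule}

\begin{setup}[Transitive action on the family]\label{set:main}
A Lie group $G$, with identity $e$ and Lie algebra $\mathfrak g$, acts smoothly on $\Theta$. The open exponential family $\Qcal$ is a single orbit under the pushforwards $q\mapsto g_\sharp q$. Define a transitive action of $G$ on $\Omega$ by $q_{g\cdot\lambda}=g_\sharp q_\lambda$. Fix $\lambda_0\in\Omega$ and put $N(g)=g\cdot\lambda_0$.
\end{setup}

Let $g$ be the current iterate and $\lambda=N(g)$. We show below that $N$ is smooth, so there is a linear map
\begin{equation}\label{eq:R}
R:\mathfrak g\to\R^d,\qquad RX=\frac{\dd}{\dd t}N\big(g\exp(tX)\big)\Big|_{t=0}.
\end{equation}
It pulls the Fisher metric back to $B(Y,X)=(RY)^\top F_\lambda RX$. The LG-BLR update is
\begin{equation}\label{eq:lgblr}
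g^{\mathrm{updated}}=g\exp(-\alpha\hat Y),
\end{equation}
where $\hat Y\in\mathfrak g$ is any solution of
\begin{equation}\label{eq:direction}
B(\hat Y,X)=\frac{\dd}{\dd t}\Ecal\big(N(g\exp(tX))\big)\Big|_{t=0}
\qquad\text{for all }X\in\mathfrak g .
\end{equation}

\section{The Group Action on Natural Parameters}

We need two facts: $N$ is smooth, and $R$ is onto.

\subsection{Bump Functions as Coordinates}

If $T(\theta_0),\dots,T(\theta_d)$ are affinely independent, then $\lambda$ can be read off from the ratios of the density at $\theta_0,\dots,\theta_d$. Replacing these points by small bumps keeps this property and makes the dependence on $g$ smooth.\footnote{Moving $g$ onto a test function is the reparametrization trick, and it is also the smoothing device of \citet{Ga47}. For the topological relation between natural parameters and weak convergence, see \citet{BN69}.}

\begin{lemma}\label{lem:smooth}
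The action $G\times\Omega\to\Omega$ is smooth.
\end{lemma}

\begin{proof}
The set $T(\supp\rho)$ lies in no affine hyperplane. So there are $\theta_0,\dots,\theta_d\in\supp\rho$ for which the matrix $M$ with rows $T(\theta_0)-T(\theta_i)$, $1\le i\le d$, is invertible. For $0\le i\le d$, choose a smooth compactly supported $\phi_i\geq0$ with $\phi_i(\theta_i)>0$ and $|T-T(\theta_i)|\le\varepsilon$ on its support. Put
\[
Z_i(g,\lambda)=\int_\Theta\phi_i(g\cdot\theta)\,e^{-\lambda^\top T(\theta)}\,\dd\rho(\theta),
\qquad
\Phi_g(\lambda)=\Big(\log\frac{Z_i(g,\lambda)}{Z_0(g,\lambda)}\Big)_{i=1}^d .
\]
Each $Z_i$ is smooth on $G\times\R^d$. Indeed, locally in $g$ the integral is over a fixed compact set, and all $(g,\lambda)$-derivatives of the integrand are jointly continuous. Also $Z_i(e,\lambda)>0$, so $\Phi_e$ is smooth on all of $\R^d$.

The vector $-\nabla_\lambda\log Z_i(e,\lambda)$ is a weighted average of $T$ over $\supp\phi_i$, so it is within $\varepsilon$ of $T(\theta_i)$. Thus, for every $\lambda$, each row of the Jacobian $D\Phi_e(\lambda)$ is within $2\varepsilon$ of the corresponding row of $M$. Take $\varepsilon$ so small that $\|M\inv D\Phi_e-I\|\le\frac12$ on $\R^d$. Then $D\Phi_e$ is invertible everywhere, and $\Phi_e$ is injective because $M\inv\Phi_e-\mathrm{id}$ is $\frac12$-Lipschitz. By the inverse function theorem, $\Phi_e$ is a diffeomorphism onto an open set.

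For $\lambda\in\Omega$, the definition of the pushforward gives
\[
e^{-A(\lambda)}Z_i(g,\lambda)=\EE_{g_\sharp q_\lambda}[\phi_i]=e^{-A(g\cdot\lambda)}Z_i(e,g\cdot\lambda)>0 .
\]
The normalizing constants cancel in the ratios. Therefore
\[
g\cdot\lambda=\Phi_e\inv\big(\Phi_g(\lambda)\big),
\]
which is smooth in $(g,\lambda)$.
\end{proof}

\subsection{Reaching Every Direction}

The second fact is a textbook property of transitive actions, whose proof we include. It uses Sard's theorem: the critical values of a smooth map between manifolds have measure zero \citep[Chapter~6]{Le13}.

\begin{lemma}\label{lem:onto}
If $G$ acts smoothly and transitively on a manifold, then each orbit map $O(g)=g\cdot x$ has a surjective differential everywhere.
\end{lemma}

\begin{proof}
By Sard's theorem $O$ has a regular value, and by transitivity this value is attained. So $\dd O$ is onto at some $g_0$. For $k\in G$ we have $O(kg)=k\cdot O(g)$, and $k$ acts by diffeomorphisms on both spaces. Hence $\dd O$ is onto at $kg_0$ as well.
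\end{proof}

\section{BLR as the First-Order Part of LG-BLR}

\subsection{The Update Direction}

By Lemmas~\ref{lem:smooth} and~\ref{lem:onto}, $N$ is smooth and $R$ is onto. Choose a basis of $\mathfrak g$. By the chain rule, Eq.~\eqref{eq:direction} reads
\[
R^\top F_\lambda R\,\hat Y=R^\top\nabla\Ecal(\lambda).
\]
Since $R^\top$ is injective, this is equivalent to
\begin{equation}\label{eq:RY}
R\hat Y=F_\lambda\inv\nabla\Ecal(\lambda),
\end{equation}
which has a solution because $R$ is onto. This piece of linear algebra is the same as in \citet[Sec.~5.2]{Ki26} and \citet{OoMuAy22}.

\subsection{Expanding in the Step Size}

The curve $\alpha\mapsto N(g\exp(-\alpha\hat Y))$ is smooth and starts at $\lambda$. By Eqs.~\eqref{eq:R} and~\eqref{eq:RY}, its initial velocity is $-F_\lambda\inv\nabla\Ecal(\lambda)$. Taylor's theorem now gives part (i) of the main theorem. Part (ii) is proved in Appendix~\ref{app:harmonic}.

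\begin{theorem}\label{thm:main}
Let a Lie group $G$ act smoothly on $\Theta$, and transitively by pushforwards on an open exponential family $\Qcal$, as in Setup~\ref{set:main}.
\begin{enumerate}
\item[(i)] The BLR update \eqref{eq:blr} and the LG-BLR update \eqref{eq:lgblr} both exist, and the first is the linearization of the second in the step size. That is, for every $g\in G$ and every solution $\hat Y$ of Eq.~\eqref{eq:direction}, with $\lambda=N(g)$,
\[
N\big(g\exp(-\alpha\hat Y)\big)=\lambda-\alpha F_\lambda\inv\nabla\Ecal(\lambda)+O(\alpha^2)
\qquad\text{as }\alpha\to0 .
\]
\item[(ii)] If, as in \citet{Ki26}, $G$ is also transitive on $\Theta$ and $\nu$ is relatively invariant, then $\Qcal$ is contained in a harmonic exponential family.
\end{enumerate}
\end{theorem}

\subsection{A Remark on the Meaning of Linearization}

\citet{Ki26} work in a realization where $N(g)=\pi^*(g)\lambda_0$ for a representation $\pi^*$. They linearize by replacing $\pi^*(g)e^{-\alpha\,\dd\pi^*[\hat Y]}\lambda_0$ with $\pi^*(g)(I-\alpha\,\dd\pi^*[\hat Y])\lambda_0$. The latter is the first-order Taylor polynomial of the curve in part (i), so the two notions agree.

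Our realization is arbitrary, and the action on it need not be linear. For example, take the unit-variance Gaussians with $\rho=\mathcal N(0,1)$ and $T(\theta)=\theta$. Translations act by $g\cdot\lambda=\lambda-g$, and the proof applies directly in this coordinate.

\section{Discussion}

The two rules agree to first order because $G\to\Qcal$ is a submersion, and a few bump functions are enough to see this. The exponential map entered only through its derivative at zero. Part (i) therefore holds, with the same proof, if $\exp$ is replaced by any smooth map $r:\mathfrak g\to G$ with $r(0)=e$ and $\dd r|_0=\mathrm{id}$. This covers the cheaper retractions suggested by \citet[Sec.~6]{Ki26}. Representations remain useful for constructing families and for writing their updates in closed form.

\appendix

\section{Recovering the Harmonic Structure}\label{app:harmonic}

Here we prove Theorem~\ref{thm:main}(ii). Assume that $G$ is transitive on $\Theta$ and that $\nu(gE)=\chi(g)\nu(E)$ for all Borel sets $E$. Fix a base point $o\in\Theta$. We must find a finite-dimensional representation $(\pi,V)$ and a cocycle $c:G\to V$, meaning $c(gk)=\pi(g)c(k)+c(g)$, that vanishes on the stabilizer of $o$. With $S(g\cdot o)=c(g)$, each member of $\Qcal$ must have a $\nu$-density proportional to $e^{-\langle\eta,S\rangle}$ for some $\eta\in V^*$.

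\subsection{The Density Is Smooth}

The support of $\nu$ is nonempty and invariant, so it is all of $\Theta$. The multiplier $\chi$ is smooth, since $\int\phi(g\cdot\theta)\,\dd\nu=\chi(g)\inv\int\phi\,\dd\nu$ for any bump function $\phi$. Let $w$ be a finite Borel version of $\dd q_{\lambda_0}/\dd\nu$. Comparing densities in $(g\inv)_\sharp q_{\lambda_0}=q_{N(g\inv)}$ gives, for each $g$,
\begin{equation}\label{eq:w}
w(g\cdot\theta)=w(\theta)\exp\Big(a(g)-\big(N(g\inv)-\lambda_0\big)^\top T(\theta)\Big)
\qquad\text{for $\nu$-a.e. }\theta,
\end{equation}
where $a(g)=A(\lambda_0)-A(N(g\inv))-\log\chi(g)$. The right side is smooth in $g$ by Lemma~\ref{lem:smooth}.

By Fubini's theorem there is a point $\theta_*$ with $w(\theta_*)>0$ at which Eq.~\eqref{eq:w} holds for Haar-almost every $g$. So $w(g\cdot\theta_*)$ agrees almost everywhere with a smooth positive function $W(g)$. Right translations preserve Haar-null sets. Hence, if $h$ fixes $\theta_*$, then $W(gh)=W(g)$ for almost every $g$, and by continuity for all $g$. Thus $W(g)=p(g\cdot\theta_*)$ for a positive function $p$ on $\Theta$. This function is smooth, because $g\mapsto g\cdot\theta_*$ is a surjective submersion by Lemma~\ref{lem:onto}.

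Let $D=\{w\neq p\}$. The set $\{g:g\cdot\theta\in D\}$ is null for $\theta=\theta_*$, and by right translation for every $\theta$. By Fubini's theorem $\nu(g\inv D)=0$ for some $g$, so $\nu(D)=0$. Therefore $p$ is a density of $q_{\lambda_0}$.

\subsection{The Span of the Translates}

We finish by letting $G$ act on log-densities by translation, the idea that \citet[Sec.~4.3]{Ki26} sketch to explain the theorem of Tojo and Yoshino. Put $f=-\log p$. With $p$ in place of $w$, Eq.~\eqref{eq:w} holds everywhere by continuity, and it gives
\begin{equation}\label{eq:f}
f\circ g\inv=f+\big(N(g)-\lambda_0\big)^\top T-a(g\inv).
\end{equation}
So the translates of $f$, taken modulo constants, span a $G$-invariant space $U$ of dimension at most $d+1$. Let $V=U^*$. Define a representation $\pi$ on $V$ and a smooth map $S:\Theta\to V$ by
\[
\langle u,\pi(g)v\rangle=\langle u\circ g,v\rangle,
\qquad
\langle u,S(\theta)\rangle=u(\theta)-u(o)
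\qquad(u\in U,\ v\in V).
\]
These definitions give
\[
\pi(g)S(\theta)=S(g\cdot\theta)-S(g\cdot o).
\]
No nonzero $u\in U$ annihilates all the $S(\theta)$, so they span $V$, and the identity shows that $\pi$ is smooth. Taking $\theta=k\cdot o$ shows that $c(g)=S(g\cdot o)$ is a cocycle. It vanishes on the stabilizer of $o$ because $S(o)=0$.

Finally, the density of $g_\sharp q_{\lambda_0}$ is proportional to $e^{-f\circ g\inv}$, and hence to $e^{-\langle\eta,S\rangle}$, where $\eta\in U=V^*$ is the class of $f\circ g\inv$. This proves part (ii). \qed

\medskip
In terms of the dual representation, $\eta=\pi^*(g)[f]$. By Eq.~\eqref{eq:f} this is an injective affine function of $N(g)$, so the expansion in part (i) carries over to the harmonic parameters.

\end{document}
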